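# The exponential price of finite-time distributed cooperative learning over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far gain tuning can accelerate the continuous-time, finite-time zero-gradient-sum learning law with exponent β ∈ (0,1). Under a budget on the exchange rates, we compare its best settling time, over all scalar gain schedules, with that of the optimal exchange. Consider any fixed connected network of N agents, with l hidden neurons and l → ∞. We prove that the worst-case ratio over the data is at least $C_\beta^{(N-1)l-o(l)}$, where $C_\beta>1$ is Franchetti's projection constant. For the linear law the ratio is polynomial. We also prove an upper bound, which shows that the exponential rate has order (1−β)² and is asymptotic to 0.2196…(1−β)² as β → 1. The hard data are necessarily ill-conditioned. The exact rate for a fixed β remains open.

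**Keywords:** Finite-time convergence; Distributed cooperative learning; Settling time; Lower bound; Metric projection

## 1. Introduction

In distributed cooperative learning (DCL), agents train a common model without pooling their data. The zero-gradient-sum (ZGS) strategy [2] does this by passing gradient along the edges of a network. Ai, Chen and Xie [3] applied it to feedforward neural networks with random weights (FNNRWs) and obtained asymptotic convergence. A signed power with exponent β ∈ (0,1) in the coupling gives convergence in finite time [4]. Song, Chen and Dai [1] proposed a finite-time DCL algorithm for FNNRWs and reported that its speed can be adjusted by tuning parameters.

Settling times of such flows have mainly been bounded from above by the Lyapunov method [5,7]. For gradient flows of norms, Bungert, Burger, Chambolle and Novaga [6] showed that the settling time is at least the dual norm of the initial state, with equality when the flow yields a spectral decomposition. In our setting, this dual norm is the time of the optimal exchange. Kirisits, Scherzer and Setterqvist [8] showed that the total variation flow on a graph can differ from its variational counterpart. Euclidean lengths of gradient curves were bounded in [9,10], and the factor √d for quadratics in dimension d [9] corresponds to our case β = 1.

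However, these results do not tell us how large the gap to the optimal exchange can be when 0 < β < 1. A larger gain always shortens the settling time, so the question requires a budget on the exchange rates. Under such a budget we prove three results.

First, for every β ∈ (0,1) and every connected graph, some data make the algorithm exponentially slower than the optimal exchange, whatever the gain schedule. Second, we give an upper bound on the slowdown that depends only on β and the dimension. Third, the two exponential rates agree up to an absolute factor for all β, and their ratio tends to one as β → 1. To our knowledge, neither bound was known for 0 < β < 1.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 proves the bounds, Section 5 compares them, and Section 6 concludes.

*Notations.* We put $p=1+\beta$ and $q=1+1/\beta$, so that $1/p+1/q=1$, and $q>2$ when β < 1. The componentwise signed power is $x^{\langle\beta\rangle}=\mathrm{Sig}(x)\odot|x|^\beta$. The space $\ell_q^n$ is $\mathbb R^n$ with the $q$-norm.

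## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be undirected and connected, with $N\ge2$ vertices and edge weights $a_{ij}>0$. A *flow* assigns vectors $u_{ij}=-u_{ji}\in\mathbb R^l$ to the edges. Set
$$(\operatorname{div}u)_i=\sum_ja_{ij}u_{ij},\qquad \|u\|_q^q=\sum_{\{i,j\}}a_{ij}\|u_{ij}\|_q^q,\qquad(\nabla x)_{ij}=x_i-x_j .$$
The space $Z=\{z\in(\mathbb R^l)^N:\sum_iz_i=0\}$ has dimension $d=(N-1)l$. We give it the norm
$$\|z\|=\min\{\|u\|_q:\operatorname{div}u=z\}.\tag{1}$$
By Hölder's inequality, the functional $z\mapsto\sum_ix_i^Tz_i$ has norm $\|\nabla x\|_p$. If this norm is one, it is attained at the unit vector $\operatorname{div}\big((\nabla x)^{\langle\beta\rangle}\big)$.

### 2.2. FNNRWs

We consider one output and $l$ hidden neurons. Agent $i$ holds a feature matrix $S_i$ and labels $Y_i$. Its cost is $\frac12\|Y_i-S_iW\|_2^2+\frac{K_i}2\|W\|_2^2$, with $K_i>0$. The local Hessian, local minimizer and global minimizer are
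$$H_i=S_i^TS_i+K_iI,\qquad W_i^0=H_i^{-1}S_i^TY_i,\qquad W^*=\Big(\sum_iH_i\Big)^{-1}\sum_iH_iW_i^0 .$$
Any $H_i\succ K_iI$ and any $W_i^0$ arise from $S_i=(H_i-K_iI)^{1/2}$ and $Y_i=S_i^{-1}H_iW_i^0$.

Such data are realized, for example, by tanh neurons with linearly independent input weight vectors. Every point of $(-1,1)^l$ is then a feature vector, so one can scale down the rows and labels and repeat the samples.

### 2.3. Geometry of the norm

Call a finite-dimensional normed space *regular* if it is smooth and strictly convex. Subspaces and quotients inherit regularity, so $Z$ is regular. In a regular space, each $w\ne0$ has a unique *norming functional* $w^*$, of norm one, with $w^*(w)=\|w\|$. In $\ell_q^n$ it is proportional to $w^{\langle q-1\rangle}$.

**Definition 1.** A *chain* is a sequence of pairs $(X_j,y^j)$ with $y^j\in X_j$, in which $X_{j+1}$ is a linear hyperplane of $X_j$ and $y^{j+1}$ is the point of $X_{j+1}$ nearest to $y^j$.

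Equivalently, each step chooses a unit vector $w\in X_j$ and sets
$$X_{j+1}=X_j\cap\ker w^*,\qquad y^{j+1}=y^j-w^*(y^j)\,w.\tag{2}$$
A chain may *shrink* $X_j$ to any subspace containing $y^j$, by steps that do not move the point.

We use two classical constants:
$$C_\beta=\max_{\xi\ge0}\frac{\cosh(\beta\xi)^{1/p}\cosh(\xi/\beta)^{1/q}}{\cosh\xi},\qquad \varepsilon_\beta=\max_{\xi\ge0}\frac{2\sinh\big(\frac{1-\beta}{1+\beta}\xi\big)}{\cosh\xi}.\tag{3}$$
The first is the norm of $f\mapsto f-\int f$ on $L_p[0,1]$, computed by Franchetti [11]. The second is the skewness of $L_p$, computed by Fitzpatrick and Reznick [12]. We need only the formulas. Strict convexity of $\log\cosh$ gives $C_\beta>1$ for β < 1.

**Lemma 1** (cf. [12]). *Unit vectors $y,w\in Z$ satisfy $|y^*(w)-w^*(y)|\le\varepsilon_\beta$.*

**Proof.** By Section 2.1, $y=\operatorname{div}u$ and $w=\operatorname{div}v$ for unit flows $u,v$ such that $y^*(w)=\sum a_{ij}\,u_{ij}^{\langle q-1\rangle}\cdot v_{ij}$, and symmetrically for $w^*(y)$. For real $b,c$, the substitution $|b/c|^q=e^{\pm2\xi}$ gives
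$$|b^{\langle q-1\rangle}c-c^{\langle q-1\rangle}b|\le\tfrac12\varepsilon_\beta(|b|^q+|c|^q).$$
Sum this over coordinates and edges, with weights $a_{ij}$. ∎

## 3. Problem formulation

A ZGS exchange is a system
$$H_i\dot W_i=-(\operatorname{div}u(t))_i,\qquad W_i(0)=W_i^0 .$$
We call it *admissible* if $\|u(t)\|_q\le1$. Section 5 shows that other budgets, such as a peak rate on each link, give the same exponential rates. The algorithm under study is
$$\dot W_i=\gamma(t)\,H_i^{-1}\sum_ja_{ij}(W_j-W_i)^{\langle\beta\rangle},\qquad\gamma(t)\ge0.\tag{4}$$
The text of [1] available to us ends before its update law is displayed. We use the signed-power ZGS law indicated by its notation, and we allow the gain to vary in time. The case β = 1 is the linear law.

Put $z_i=H_i(W_i-W^*)$, so that $z\in Z$. Admissibility gives $\|\dot z\|\le1$, and a constant flow attaining (1) moves $z$ straight to zero. Hence the least settling time of an admissible exchange, designed with knowledge of all the data, is
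$$T_{\rm opt}=\|z(0)\|.$$

Give $Z$ the inner product $(z,y)=\sum_iz_i^TH_i^{-1}y_i$, with norm $|\cdot|$, and put
$$r=|z|,\qquad J=\max_{\|y\|\le1}(z,y)=\|\nabla W\|_p .$$
For $z\neq0$, let $v$ be the maximizing unit vector. It is the gradient of the convex function $J$ in this inner product, and $v^*=(z,\cdot)/J$.

Algorithm (4) reads $\dot z=-\gamma J^\beta v$, and its flow has norm $\gamma J^\beta$. Convexity gives forward uniqueness, so all gains trace the same curve. The fastest admissible gain is therefore $\gamma=J^{-\beta}$. With this gain, as long as $z\ne0$,
$$\dot z=-v,\qquad r\dot r=-J,\qquad\dot J=-|v|^2.\tag{5}$$
Since $J/r$ is bounded below, (5) reaches zero at a finite time $T_\beta$. No admissible gain, constant or not, settles earlier. Equivalently, $T_\beta$ is the total traffic $\int\|u\|_q\,dt$ of (4) under any constant positive gain.

**Definition 2.** The *worst-case slowdown* $R_\beta(\mathcal G,l)$ is the supremum of $T_\beta/T_{\rm opt}$ over all $H_i\succ0$ and all initial weights with $z(0)\ne0$.

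## 4. Main results

### 4.1. An exponential lower bound on every graph

**Theorem 1.** *For every β ∈ (0,1) and every connected graph $\mathcal G$ with $N\ge2$,*
$$\liminf_{l\to\infty}\frac{\log R_\beta(\mathcal G,l)}{(N-1)l}\ge\log C_\beta>0 .$$

Lemma 2 shows that widely separated curvatures make the algorithm follow a chain. Lemma 3 builds a chain that grows by almost $C_\beta$ per dimension. We then relay this growth from agent to agent.

**Lemma 2.** *Let $(Z_k,z^k)_{k=0}^d$ be a chain with $Z_0=Z$. Write $Z_k=Z_{k-1}\cap\ker f_k$, where $f_k\in Z^*$ has norm one on $Z_{k-1}$. Suppose that $z(0)=z^0$ and*
$$|z|^2=\sum_{k=1}^d\eta^kf_k(z)^2+\eta^{d+1}Q(z)$$
*for a fixed quadratic form $Q\ge0$. Then $\liminf_{\eta\to0}T_\beta\ge\max_k\|z^k\|$.*

**Proof.** Let $b_k=|f_k(z^{k-1})|=\operatorname{dist}(z^{k-1},Z_k)$. We work on the time interval $[0,1+\sum b_k]$, where $z(t)$ is bounded uniformly in η. Put $\rho_k=r/\eta^{k/2}$ and $J_k=J/\eta^k$, so that $\rho_k\dot\rho_k=-J_k$.

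The number $J$ is the norm of the functional
$$(z,\cdot)=\sum_j\eta^jf_j(z)f_j+O(\eta^{d+1}).$$
Restricting it to $Z_{k-1}$ gives $|f_k(z)|\le J_k+O(\eta)$. Since the $f_j$ form a basis of $Z^*$, we also have $\eta^j|f_j(z)|=O(J+\eta^{d+1})$. Thus the terms of $\rho_k^2$ with $j<k$ are $O(\eta(1+J_k)^2)$, and the terms after the $k$th are $O(\eta)$. So, with $\delta=L\sqrt\eta$ for a suitable constant $L$,
$$\rho_k\le|f_k(z)|+\delta(1+J_k),\qquad\rho_k\le J_k+\delta(1+J_k).\tag{6}$$

We claim that there are times $t_k\le b_1+\dots+b_k+o(1)$ with $z(t_k)\to z^k$ and $\rho_{k+1}(t_k)=O(1)$. Take $t_0=0$, and suppose that $t_{k-1}$ has been found.

Since $\int_{t_{k-1}}^\infty J_k\,dt=\rho_k(t_{k-1})^2/2=O(1)$, some $t'\in[t_{k-1},t_{k-1}+\eta^{1/4}]$ has $J_k(t')=O(\eta^{-1/4})$. The first inequality in (6) gives $\rho_k(t')\le b_k+o(1)$.

Let $t_k$ be the first time from $t'$ on at which $\rho_k\le2\delta$. If $t_k>t'$, the second inequality in (6) gives
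$$t_k-t'\le(1+\delta)\int_{2\delta}^{\rho_k(t')}\frac{\rho\,d\rho}{\rho-\delta}\le b_k+o(1).$$
At time $t_k$ we have $\rho_{k+1}\le2L$, so $f_j(z(t_k))\to0$ for $j\le k$. Every limit point of $z(t_k)$ therefore lies in $Z_k$, within distance $b_k$ of $z^{k-1}$. By strict convexity it equals $z^k$. This proves the claim.

The lemma follows because $T_\beta\ge\|z(t_k)\|$. ∎

**Lemma 3.** *Let $0<\beta<1$ and $1<c<C_\beta$. For all large $n$, some chain from $(\ell_q^n,e_1)$ ends at $(\operatorname{span}y,\,y)$, where $\|y\|_q\ge c^n$ and $y$ is supported on the last four coordinates.*

**Proof.** *Step 1: a model chain.* Let ξ attain $C_\beta$ in (3), and put $s=e^{-2\beta\xi}$ and $\lambda=(1+s)/(1+s^{q-1})>1$. Let the random variable $h$ equal λ with probability $1/(1+s)$, and $\lambda s^{q-2}$ otherwise. Using $\lambda-1=s(1-\lambda s^{q-2})$, we get
$$\mathbb Eh=1,\qquad\mathbb E\big[(1-h)^{\langle q-1\rangle}h\big]=0,\qquad\mathbb Eh^q=\frac{(1+s)^{q-1}(1+s^{(q-1)^2})}{(1+s^{q-1})^q}=C_\beta^q .$$

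Fix $k$, and take independent copies $h_1,\dots,h_k$ on a probability space Ω with $2^k$ points. Put $M_0=1$ and $M_j=h_1\cdots h_j$. In $F=\mathbb R\oplus_qL_q(\Omega)\cong\ell_q^{2^k+1}$, define
$$y^0=(1,0),\qquad y^{j+1}=\tfrac12(1,M_j)\quad(0\le j\le k).$$
For $j\ge i$, the functional $(y^i-y^{i+1})^*$ annihilates $y^{j+1}$. Indeed, for $i=0$ its value is proportional to $1-\mathbb EM_j=0$. For $i\ge1$ it is proportional to
$$\mathbb EM_{i-1}^q\cdot\mathbb E\big[(1-h)^{\langle q-1\rangle}h\big]\cdot(\mathbb Eh)^{j-i}=0 .$$
By (2), these points form a chain of $k+1$ steps, and $\|y^{k+1}\|\ge C_\beta^k/2$.

For every regular norm on $F$ close enough to the given one, some chain of $k+1$ steps from $y^0$ multiplies the norm by at least $C_\beta^k/3$. To see this, take norms converging to the given one. At each step of (2), choose unit directions in the perturbed subspaces that converge to the original direction $w$. Their norming functionals converge to $w^*$, because the limit norm is smooth. Since $w^*(w)=1$, the next subspaces and points converge as well.

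*Step 2: every large subspace nearly contains the model.* This is a finite-dimensional form of the almost-disjointness argument of Kadec and Pełczyński [13]. Fix $\delta,\zeta\in(0,1)$. Let $X\subset\ell_q^m$ have dimension at least $\delta m$, and let $v_0\in X$ be any unit vector. We choose unit vectors $v_1,\dots,v_{2^k}\in X$ in turn.

There are at most $2^k\zeta^{-q}$ coordinates at which one of $v_0,\dots,v_{j-1}$ exceeds ζ in absolute value. For large $m$, the vectors of $X$ vanishing there form a subspace of dimension at least $\delta m/2$. Its orthogonal projector Π has a diagonal entry $\Pi_{bb}\ge\delta/2$. Now $\|\Pi e_b\|_q\ge\Pi_{bb}=\|\Pi e_b\|_2^2$, so $v_j=\Pi e_b/\|\Pi e_b\|_q$ has $\|v_j\|_2^2\le2/\delta$. Hence
$$\big\|\min(|v_i|,|v_j|)\big\|_q^q\le2\zeta^{q-2}/\delta\qquad(i<j).$$

At each coordinate, keep the entry of one vector that is largest there in absolute value, and zero the others. This makes the supports disjoint and changes each vector by at most $(2^{k+1}\zeta^{q-2}/\delta)^{1/q}$. Since $q>2$, a small ζ, depending only on β, $k$ and δ, makes $\operatorname{span}(v_j)$ as nearly isometric to $F$ as Step 1 requires, with $v_0$ corresponding to $y^0$.

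Use the resulting $k+1$ directions in (2) for the space $X$. The points are the same as in the span, because norming functionals restrict to norming functionals. The norm grows by at least $C_\beta^k/3$. Although the model has dimension $2^k+1$, **the dimension of $X$ falls by only $k+1$.**

Start from the first $m=n-4$ coordinates, leaving the last four unconstrained, and repeat this $\lfloor(1-\delta)m/(k+1)\rfloor$ times. Fix $c'\in(c,C_\beta)$. If $k$ is large and δ is small, then for all large $n$ we reach a point $y$ with $\|y\|_q\ge(c')^n$.

*Step 3: moving to the last four coordinates.* Shrink to $\operatorname{span}y\oplus\mathbb R^4\cong\ell_q^5$, and rescale so that $y=(1,0,0,0,0)$. Steps in the directions $(1,-1,-1,-1,-1)$ and then $(0,2,-1,-1,0)$ lead to
$$\tfrac15(4,\,1-2t,\,1+t,\,1+t,\,1),\qquad t=\frac{2^{q-1}-2}{2^q+2}\in(0,\tfrac12).$$
Next, project onto the hyperplane of the current subspace on which the first coordinate vanishes. If the projection were zero, the norming functional of the current point would annihilate this hyperplane. That would give
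$$\big((1-2t)^{q-1},(1+t)^{q-1},(1+t)^{q-1},1\big)=b_0(1,1,1,1)-b_1(2^{q-1},-1,-1,0)$$
for some $b_0,b_1$. Then $b_0=1$, and Bernoulli's inequality gives both $b_1\ge(q-1)t$ and $2^{q-1}b_1\le2(q-1)t$. This contradicts $q>2$.

So these three steps lose only a factor depending on β. Shrinking to the span of the final point completes the proof. ∎

**Proof of Theorem 1.** Fix $1<c<C_\beta$. Number the agents so that each set $\{1,\dots,i\}$ is connected. Split the $l$ coordinates into a singleton $B_0$, sets $B_1,\dots,B_{N-1}$ of size four, and a remainder $B$. Put $B_{<i}=B_0\cup\dots\cup B_{i-1}$ and $n=|B|+5=l-4N+8$.

We build a chain whose subspaces have the form
$$Z(U)=\{z\in Z:z_j\in U_j\text{ for all }j<N\}.$$
It starts at a fixed unit vector $z^0$, supported on $B_0$, with $z_1^0\ne0$. Stage $i$, for $i=1,\dots,N-1$, reduces only $U_i$. At its start the following hold:

- $U_j$ is a line in $\mathbb R^{B_j}$ for $j<i$, and $U_j=\mathbb R^l$ for $j\ge i$;
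- every $z_j$ is supported on $B_{<i}$, and $z_i\ne0$.

With these subspaces, define a regular quotient norm on $\mathbb R^l$ by
$$\|y\|_{(i)}=\min\{\|w\|:w\in Z(U),\ w_i=y\},$$
and let $\sigma(y)$ be the minimizer. When $U_i$ is reduced, the nearest point to $z$ is $z-\sigma(z_i-y)$, where $y$ is the point of the new $U_i$ nearest to $z_i$ in $\|\cdot\|_{(i)}$. Thus chains for $\|\cdot\|_{(i)}$ lift to $Z$.

The $q$th power of (1) is a sum over coordinates. Each coordinate outside $B_{<i}$ is uncoupled from all others, and they all pose the same scalar problem. Let $\theta\in\mathbb R^N$ solve it: θ minimizes the scalar version of (1) subject to $\theta_i=1$ and $\theta_j=0$ for $j<i$. Then
$$\|y\|_{(i)}^q=\|y_{B_{<i}}\|_{(i)}^q+\|\theta\|^q\sum_{b\notin B_{<i}}|y_b|^q,\qquad\sigma(y)_j=\theta_jy\ \text{ outside }B_{<i}.\tag{7}$$

We check that $\theta_{i+1}\ne0$. By Lagrange multipliers,
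$$\theta_j=\sum_{j'}a_{jj'}(\varphi_j-\varphi_{j'})^{\langle\beta\rangle}$$
for some φ that vanishes on $\{i+1,\dots,N\}$. Suppose $\min_{j\le i}\varphi_j\le0$. At a minimizing vertex every summand is nonpositive while $\theta_j\ge0$. So $\theta_j=0$, and all neighbors have the same value of φ. By connectivity this propagates to vertex $i$, contradicting $\theta_i=1$. Hence $\varphi>0$ on $\{1,\dots,i\}$. Vertex $i+1$ has a neighbor in this set, so $\theta_{i+1}<0$.

Now shrink $U_i$ to $\operatorname{span}z_i\oplus\mathbb R^B\oplus\mathbb R^{B_i}$, which is isometric to $\ell_q^n$ by (7), and apply Lemma 3. The new $z_i$ is supported on $B_i$, and its norm has grown by at least $c^n$. By the linearity in (7), each $z_j$ now equals $\theta_jz_i$ outside $B_{<i}$. The two conditions therefore hold for the next stage.

Working coordinate by coordinate gives $\|w\|\ge c_1\|w_j\|_q$ for all $w\in Z$ and all $j$, with $c_1>0$ independent of $l$. Since $\theta_{i+1}\neq0$, passing to the next agent loses only a factor independent of $l$. After the last stage,
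$$\|z\|\ge c_2\,c^{(N-1)n},\qquad c_2=c_2(\mathcal G,\beta)>0.$$

Complete the chain by reducing each $U_i$ to zero. Its $k$th step is defined by a functional $f_k(z)=g_k^Tz_{i(k)}$, which we scale as in Lemma 2. The vectors $g_k$ belonging to one agent form a basis of $\mathbb R^l$. Choose the data
$$H_i^{-1}=\sum_{k:\,i(k)=i}\eta^kg_kg_k^T\quad(i<N),\qquad H_N^{-1}=\eta^{d+1}I,\qquad W_i^0=H_i^{-1}z_i^0 .$$
Then $W^*=0$, $z(0)=z^0$ and $T_{\rm opt}=1$. Lemma 2 gives $R_\beta(\mathcal G,l)\ge c_2c^{(N-1)n}$. Let $l\to\infty$ and then $c\to C_\beta$. ∎

### 4.2. An upper bound for all data

Write $\varepsilon=\varepsilon_\beta$ and define
$$\Gamma_\beta=\inf_{0<\kappa<1}\left\{\frac1{1-\kappa}+\min\Big[\frac1{2\kappa},\Big(\frac1{\sqrt{1+\kappa}}+\frac{\varepsilon}{\sqrt{2\kappa}}\Big)^2\Big]\right\}.$$
Then $2\le\Gamma_\beta\le\frac32+\sqrt2<3$, and $\Gamma_\beta\to\Gamma_1=2$ as β → 1.

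**Theorem 2.** *Let β ∈ (0,1] and $D=\Gamma_\beta(N-1)l/2$. For every connected graph and every $l$,*
$$R_\beta(\mathcal G,l)\le\big(\sqrt D+2\varepsilon D\big)\,e^{\varepsilon^2D/2}.$$

The proof uses the following inequality for $\alpha=r^2/J=v^*(z)$ along (5). Write $T=T_\beta$.

**Lemma 4.** *For every bounded, positive, nonincreasing function $\phi$ on $[0,T)$,*
$$\Big(\int_0^T\phi\,dt\Big)^2\le\Gamma_\beta\,d\int_0^T\alpha\phi^2\,dt .$$

**Proof.** Let $I=\int\alpha\phi^2dt$ and $A(t,s)=v(t)^*(v(s))=(z(t),v(s))/J(t)$. Then $A(t,t)=1$ and $|A|\le1$. By Lemma 1, $|A(t,s)-A(s,t)|\le\varepsilon$. The Cauchy–Schwarz inequality and $\dot J=-|v|^2$ give, for $\mu>-1$,
$$\int_t^TA(t,s)^2\Big(\frac{J(s)}{J(t)}\Big)^\mu ds\le\frac{r(t)^2}{J(t)^{2+\mu}}\int_t^T(-\dot J)J^\mu\,ds=\frac{\alpha(t)}{1+\mu}.\tag{8}$$

Fix κ ∈ (0,1), and let $P$ be the operator on $L_2(0,T)$ with kernel
$$P(t,s)=\phi(t)A(t,s)\big(J(t)/J(s)\big)^{\kappa/2}.$$
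This kernel is the inner product of $\phi J^{\kappa/2-1}z$ at time $t$ with $J^{-\kappa/2}v$ at time $s$. Both are square-integrable $Z$-valued functions. So $P$ has rank at most $d$ and trace $\int\phi$. The standard trace–rank inequality gives
$$\Big(\int\phi\Big)^2\le d\iint P(t,s)^2\,ds\,dt.\tag{9}$$

By (8) with $\mu=-\kappa$, the region $s>t$ contributes at most $I/(1-\kappa)$. After exchanging variables, the other region contributes $\int A(s,t)^2d\pi$, where
$$d\pi=\phi(s)^2\big(J(s)/J(t)\big)^\kappa\,ds\,dt\qquad\text{on }t<s.$$

To bound the mass of π, put $\tau=-\log r$, so that $dt=\alpha\,d\tau$ and $J=e^{-2\tau}/\alpha$. With $g=\alpha\phi$, monotonicity of $\phi$ and the weighted AM–GM inequality give
$$\int d\pi\le\iint_{\tau<\tau'}e^{-2\kappa(\tau'-\tau)}g(\tau)^{1+\kappa}g(\tau')^{1-\kappa}\,d\tau\,d\tau'\le\frac1{2\kappa}\int g^2d\tau=\frac I{2\kappa}.$$
Also, $\int A(t,s)^2d\pi\le I/(1+\kappa)$ by (8) and monotonicity of $\phi$. Since $|A(s,t)|\le\min\{1,|A(t,s)|+\varepsilon\}$, Minkowski's inequality yields
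$$\int A(s,t)^2d\pi\le I\min\Big[\frac1{2\kappa},\Big(\frac1{\sqrt{1+\kappa}}+\frac\varepsilon{\sqrt{2\kappa}}\Big)^2\Big].$$
Insert both contributions in (9) and optimize over κ. ∎

**Proof of Theorem 2.** Let $\nu(t)=\|z(t)\|$ and $\bar\nu(t)=\max_{s\le t}\nu(s)$. By Lemma 1,
$$\dot\nu=-z^*(v)\le\varepsilon-v^*(z/\nu)=\varepsilon-\alpha/\nu .$$
Take $\phi=1/\bar\nu$. Since $\bar\nu$ increases only where $\nu=\bar\nu$, almost everywhere
$$\frac d{dt}\Big(\log\bar\nu+\frac{\nu^2}{2\bar\nu^2}\Big)=\frac{\nu\dot\nu}{\bar\nu^2}\le\varepsilon\phi-\alpha\phi^2 .$$
Put $\Phi=\int_0^T\phi\,dt$. Integrating, and using $\nu(T)=0$ and Lemma 4, we obtain
$$\log\frac{\bar\nu(T)}{T_{\rm opt}}\le\frac12+\varepsilon\Phi-\frac{\Phi^2}{2D}.$$
Finally, $T\le\Phi\,\bar\nu(T)$. With $x=\Phi-\varepsilon D$, this gives
$$\frac T{T_{\rm opt}}\le e^{\varepsilon^2D/2}\,(x+\varepsilon D)\,e^{1/2-x^2/(2D)}\le e^{\varepsilon^2D/2}\big(\sqrt D+2\varepsilon D\big).\qquad∎$$

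## 5. Comparative analysis

Let $\Lambda=\max_{\xi\ge0}\xi/\cosh\xi=0.6627\ldots$ be the Laplace limit constant.

**Corollary 1.** *Let β ∈ (0,1) and let $\mathcal G$ be connected. Every limit point $E$ of $\log R_\beta(\mathcal G,l)/((N-1)l)$ as $l\to\infty$ satisfies*
$$c_0(1-\beta)^2\le\log C_\beta\le E\le\tfrac14\Gamma_\beta\varepsilon_\beta^2\le3(1-\beta)^2,$$
*where $c_0>0$ is an absolute constant. Moreover, uniformly in $\mathcal G$,*
$$E=\big(\tfrac12\Lambda^2+o(1)\big)(1-\beta)^2\qquad\text{as }\beta\to1 .$$

**Proof.** The two middle inequalities are Theorems 1 and 2.

Put $\vartheta=(1-\beta)/(1+\beta)$. From $\sinh(\vartheta\xi)\le\vartheta\sinh\xi$ we get $\varepsilon_\beta\le2(1-\beta)$, which gives the last inequality. As $\vartheta\to0$, the function $\sinh(\vartheta\xi)/(\vartheta\cosh\xi)$ tends uniformly to $\xi/\cosh\xi$. Thus $\varepsilon_\beta\sim\Lambda(1-\beta)$, and $\frac14\Gamma_\beta\varepsilon_\beta^2\sim\frac12\Lambda^2(1-\beta)^2$.

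For the lower bound, fix the ξ that attains Λ. Let $G(\beta)$ be the logarithm of the first quotient in (3). It is the gap in Jensen's inequality for $\log\cosh$ and a variable equal to $\beta\xi$ or $\xi/\beta$, with probabilities $1/p$ and $1/q$. This variable has mean ξ and variance $\xi^2(1-\beta)^2/\beta$. Taylor's formula gives
$$G(\beta)\sim\frac{\xi^2(1-\beta)^2}{2\cosh^2\xi}=\tfrac12\Lambda^2(1-\beta)^2 .$$
Also, $G$ is positive and continuous on (0,1), and it tends to $\log(e^\xi/\cosh\xi)>0$ as β → 0. So $G(\beta)/(1-\beta)^2$ has a positive infimum $c_0$. ∎

For example, at β = 1/2 the asymptotic slowdown per dimension, $e^E$, lies between 1.095 and 1.163.

**Remark 1 (other budgets).** On a fixed graph, any two flow norms $\|\cdot\|_{q'}$ with $1\le q'\le\infty$ are equivalent with distortion $O(l)$. Under each such budget, the best settling time of (4) is its total traffic in that norm. The slowdown therefore changes by a factor $O(l)$, and Theorem 1 and Corollary 1 are unaffected. This covers a peak rate on each link ($q'=\infty$) and a total rate for the network ($q'=1$).

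**Remark 2 (the linear law).** At β = 1, Theorem 2 recovers the bound √d of [9]. By Remark 1, the linear law has polynomial slowdown under all these budgets. So, when both laws use their best gain schedules, the finite-time law can be exponentially slower than the linear one. These schedules use the global quantity $J$ and are unbounded near the settling time. The same comparison holds for total traffic under constant gains.

**Remark 3 (choice of β).** If $0<1-\beta\le d^{-1/2}$, Theorem 2 gives $R_\beta=O(\sqrt d)$. This choice keeps finite-time convergence under a constant gain and avoids the exponential loss in traffic.

**Remark 4 (conditioning).** Suppose all Hessians have eigenvalues in $[h_-,h_+]$. Then $\sigma_-\|z\|\le|z|\le\sigma_+\|z\|$ for constants with $\sigma_+/\sigma_-=O_{\mathcal G}(\sqrt{l\,h_+/h_-})$. Since $J\ge r^2/\|z\|$, (5) gives $\dot r\le-\sigma_-$, and so $T_\beta/T_{\rm opt}\le\sigma_+/\sigma_-$. Exponential slowdown thus requires exponentially ill-conditioned data. Theorem 1 makes no claim about typical data.

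## 6. Conclusion

For a fixed β ∈ (0,1), no scalar gain schedule brings the finite-time ZGS law within a subexponential factor of the optimal exchange on all data, on any connected network. The exponential rate has order (1−β)², and its leading constant as β → 1 is Λ²/2. We have not determined the rate for a fixed β. In particular, it is open whether it equals $\log C_\beta$.

## References

[1] Y. Song, W. Chen, H. Dai, Fast convergent distributed cooperative learning algorithms over networks, Neurocomputing (2017), doi:10.1016/j.neucom.2017.10.056.

[2] J. Lu, C.Y. Tang, Zero-gradient-sum algorithms for distributed convex optimization: the continuous-time case, IEEE Trans. Autom. Control 57 (2012).

[3] W. Ai, W. Chen, J. Xie, A zero-gradient-sum algorithm for distributed cooperative learning using a feedforward neural network with random weights, Inf. Sci. 373 (2016).

[4] Y. Song, W. Chen, Finite-time convergent distributed consensus optimisation over networks, IET Control Theory Appl. 10 (2016).

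[5] S.P. Bhat, D.S. Bernstein, Finite-time stability of continuous autonomous systems, SIAM J. Control Optim. 38 (2000).

[6] L. Bungert, M. Burger, A. Chambolle, M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, arXiv:1901.06979.

[7] L. Bungert, M. Burger, Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type, arXiv:1906.09856.

[8] C. Kirisits, O. Scherzer, E. Setterqvist, Invariant φ-minimal sets and total variation denoising on graphs, arXiv:1807.10514.

[9] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (2021).

[10] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991).

[11] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, Boll. Un. Mat. Ital. B (7) 4 (1990).

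[12] S. Fitzpatrick, B. Reznick, Skewness in Banach spaces, Trans. Amer. Math. Soc. 275 (1983).

[13] M.I. Kadec, A. Pełczyński, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, Studia Math. 21 (1962).
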